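# A short proof of the degrees of freedom formula for the k-th largest norm shrinkage operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main result of Gao (2016) is an unbiased estimator of the degrees of freedom of least squares under a bound on the k-th largest norm (KAN). For a design of full column rank p, we show that the published formula is correct when k = 1 or k = p, but is biased downward under normal errors when 1 < k < p. Replacing one count repairs it. We give a short, self-contained proof of the repaired formula for every k, assuming that the errors are independent with continuous distributions. The proof rests on the fact that two different affine maps can agree only inside a hyperplane. It needs no faces, normal cones, Lagrange multipliers or Stein's lemma. The same argument gives a formula for the group KAN with disjoint groups and a design of any rank.

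**Keywords:** Degrees of freedom | Group shrinkage | k-th largest norm | Piecewise affine map | Shrinkage estimator

## 1 Introduction

Let the response $y\in\mathbb R^n$ follow the linear model

$$y=\mu+\varepsilon,\qquad \mu=X\beta_0, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix. Throughout, the errors are independent and have continuous distribution functions that do not depend on $\mu$. Normal errors are the leading example. Every hyperplane then has probability zero, as one sees by conditioning on all errors but one.

Tuning a shrinkage method by AIC or BIC requires an estimate of its degrees of freedom. Zou et al. (2007) found one for the LASSO, and Zhao et al. (2009) for the $\ell_\infty$ penalty. Gao (2016) introduced the KAN family, which interpolates between these methods. Her main result (Theorem 2 there) gives the estimator, for a design of full column rank, as

$$\begin{cases}|\mathcal A|-|\mathcal U| & \text{if the least squares estimate violates the constraint},\\ p&\text{otherwise}.\end{cases} \tag{2}$$

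Here $\mathcal A$ is the set of nonzero coefficients of the KAN estimate, and $\mathcal U$ is the family of $k$-element index sets that attain its $k$-th largest norm.

Formula (2) is false in this generality. For $p=3$, $k=2$ and constraint radius $s$, the estimate $(s,0,0)'$ occurs with positive probability under normal errors. There (2) equals $-1$, although the fit is locally constant. We prove (2) for $k=1$ and $k=p$, and show that it fails for every other $k$. For all $k$, we prove the formula obtained by replacing $|\mathcal U|$ with a count of ties.

The existing route to such a formula has three stages. First, Stein's lemma (Stein 1981) reduces the problem to a divergence. Second, the divergence is identified with the dimension of the face on which the fit lies. For this Gao (2016) cites a result of Kato (2009) on convex sets with piecewise smooth boundary. The simplest version we know is the polyhedral one of Meyer and Woodroofe (2000) and Tibshirani and Taylor (2012, Lemma 2); see also Chen et al. (2020, Proposition 2.1) and Schmelzer and Hastie (2026). Third, the dimension is computed from the rank of the binding constraints, of which the KAN ball has up to $2^k\binom pk$.

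Our proof never identifies the face. We fix a finite list of affine subspaces. With probability one, the projections of $y$ onto them are all different, so *any* listed subspace that reproduces the fit has the right dimension. One such subspace can be read directly from the estimate. This replaces the second and third stages, and bounded convergence replaces the first.

The ingredients have precedents. Treating a map as a continuous selection of finitely many affine maps is standard in nonsmooth analysis (Scholtes 2012). Exceptional sets made of hyperplanes appear in Zou et al. (2007) and Dossal et al. (2013). Subspaces that preserve signs and ties are familiar from work on SLOPE (Schneider and Tardivel 2022). Minami (2020) expressed the degrees of freedom of submodular penalties, including SLOPE, through clusters of coefficients. For singular designs we adapt the minimal-support argument used by Dossal et al. (2013) for the LASSO. Our contribution is the short derivation and the correction of (2). None of the cited results is used in the proofs.

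Sect. 2 defines the estimators, Sect. 3 states the results, and Sect. 4 comments on their scope. All proofs are in the Appendix.

## 2 The k-th largest norm shrinkage operator

### 2.1 KAN and group KAN estimators

For $1\le k\le p$, let $\|\beta\|_{(k)}$ be the sum of the $k$ largest of $|\beta_1|,\dots,|\beta_p|$. Given $s>0$, a KAN estimate $\hat\beta$ minimizes

$$\|y-X\beta\|_2^2\quad\text{subject to}\quad \|\beta\|_{(k)}\le s. \tag{3}$$

If the covariates are divided into $G$ disjoint groups of sizes $p_g$, a group KAN (GKAN) estimate minimizes

$$\|y-X\beta\|_2^2\quad\text{subject to}\quad J(\beta):=\sum_{g=1}^G\|\beta_g\|_{(k_g)}\le s, \tag{4}$$

where $1\le k_g\le p_g$. Problem (3) is the case $G=1$.

The function $J$ is a maximum of finitely many linear functions and dominates the $\ell_\infty$ norm. Hence the feasible set $K$ is convex and compact. The fit $\hat\mu(y)=X\hat\beta$ is the unique point of $XK$ nearest to $y$, even when $\hat\beta$ is not unique.

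### 2.2 Matching subspaces

Write $P_M$ for the orthogonal projection onto an affine subspace $M\subseteq\mathbb R^n$. We say that $M$ *matches* $y$ if $P_M(y)=\hat\mu(y)$.

**Lemma 1.** *Let $b$ solve (4), and let $L$ be an affine subspace through $b$ whose points near $b$ are all feasible. Then $b$ minimizes $\|y-X\beta\|_2^2$ over $L$, so $XL$ matches $y$.*

Taking $L=\mathbb R^p$ shows that $J(b)=s$ whenever no least squares estimate is feasible.

Let $\mathcal M$ be the family of all sets $XL$, where $L$ is the nonempty solution set of a system of equations of the form

$$a'\beta=c,\qquad a\in\{-1,0,1\}^p,\quad c\in\{0,s\}.$$

The empty system gives $L=\mathbb R^p$. The family $\mathcal M$ is finite and does not depend on $y$.

## 3 The degrees of freedom

As in Ye (1998) and Gao (2016), we define

$$\mathrm{df}=\sum_{i=1}^n\frac{\partial E[\hat\mu_i(y)]}{\partial\mu_i}
=\sum_{i=1}^n\lim_{\delta\to0}E\,\frac{\hat\mu_i(y+\delta e_i)-\hat\mu_i(y)}{\delta}, \tag{5}$$

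where $e_i$ is the $i$th coordinate vector. For $N(0,\sigma^2)$ errors this equals $\sigma^{-2}\sum_i\mathrm{cov}(\hat\mu_i,y_i)$, because $\hat\mu$ is bounded and the density can be differentiated under the integral.

**Lemma 2.** *Suppose that every $y\in\mathbb R^n$ is matched by some member of $\mathcal M$. Then, with probability one, exactly one member $M(y)$ matches $y$. Moreover, the limits in (5) exist and $\mathrm{df}=E[\dim M(y)]$.*

### 3.1 Unbiased estimator

Suppose that $\operatorname{rank}(X)=p$. Let $\hat\beta^0$ be the least squares estimate, $\hat\beta$ the KAN estimate, and $t$ the $k$-th largest of the $|\hat\beta_j|$. Put

$$\mathcal A=\{j:\hat\beta_j\neq0\},\qquad \mathcal T=\{j\in\mathcal A:|\hat\beta_j|=t\},\qquad u=\max(1,|\mathcal T|).$$

Thus $u$ is the number of coefficients tied at level $t$ when $t>0$, and $u=1$ when $t=0$.

**Theorem 1.** *In model (1) with $\operatorname{rank}(X)=p$, for every $s>0$ and $1\le k\le p$, an unbiased estimator of the degrees of freedom of the KAN fit is*

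$$\widehat{\mathrm{df}}=\begin{cases}|\mathcal A|-u&\text{if }\|\hat\beta^0\|_{(k)}>s,\\ p&\text{if }\|\hat\beta^0\|_{(k)}\le s.\end{cases} \tag{6}$$

### 3.2 Comparison with the published estimator

The family in (2) is

$$\mathcal U=\Big\{S\subseteq\{1,\dots,p\}:\ |S|=k,\ \sum_{j\in S}|\hat\beta_j|=\|\hat\beta\|_{(k)}\Big\}.$$

Gao (2016) writes its members as tuples, but counts a single member when $k=p$, so they are unordered. Counting ordered tuples would only increase the bias found below.

**Theorem 2.** *In model (1), let $\operatorname{rank}(X)=p$ and $s>0$.*

1. *If $k=1$ or $k=p$, then (2) equals (6) with probability one and is therefore unbiased.*
2. *If $1<k<p$ and the errors have everywhere positive densities, then the expectation of (2) is strictly less than $\mathrm{df}$.*

**Remark 1.** The proof in Gao (2016) also counts zeros and ties at level $t$. The discrepancy is that $|\mathcal U|$ counts the ways of choosing among the tied coefficients, which is a binomial coefficient.

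### 3.3 Groups and designs of any rank

Let $d(b)$ be the number of distinct nonzero values among $|b_1|,\dots,|b_p|$.

**Theorem 3.** *In model (1) with any design $X$, for every $s>0$, any disjoint groups and any $1\le k_g\le p_g$, an unbiased estimator of the degrees of freedom of the GKAN fit is*

$$\widehat{\mathrm{df}}=\begin{cases}\min\{d(b):b\text{ solves (4)}\}-1&\text{if no least squares estimate is feasible},\\ \operatorname{rank}(X)&\text{otherwise}.\end{cases} \tag{7}$$

**Remark 2.** When $G=1$ and $\operatorname{rank}(X)=p$, the estimators (6) and (7) agree almost surely, since both equal $\dim M(y)$. This makes precise a remark in Sect. 7 of Gao (2016) about counting distinct nonzero estimates.

**Remark 3.** Theorem 3 of Gao (2016), stated there without proof, subtracts from $|\mathcal A|$ a separate count $|\mathcal U^g|$ for each group. It also needs correction. When every $k_g=p_g$, problem (4) is the constrained LASSO, and that formula gives $|\mathcal A|-G$ where Theorem 2 above gives $|\mathcal A|-1$.

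## 4 Discussion

The proof of Theorem 1 uses two facts about the fit: it is Lipschitz, and at each $y$ it agrees with one of finitely many affine projections. We never have to show that the signs or ties of $\hat\beta$ are stable when $y$ is perturbed. Since the exceptional set is a finite union of hyperplanes, normality is not needed for definition (5), although we use it for the covariance interpretation.

All results concern the constrained problem with fixed tuning parameters. They do not account for the additional degrees of freedom spent in choosing $s$, $k$ or the groups from the response.

## Appendix

**Proof of Lemma 1**

The point $b$ is a local minimizer on $L$ of the convex function $\|y-X\beta\|_2^2$, hence a global one. So $Xb=P_{XL}(y)$. □

**Proof of Lemma 2**

Since $\hat\mu(y)$ is the nearest point of a convex set containing $\hat\mu(z)$, we have $(y-\hat\mu(y))'(\hat\mu(z)-\hat\mu(y))\le0$. Adding the same inequality with $y$ and $z$ exchanged gives

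$$\|\hat\mu(z)-\hat\mu(y)\|_2^2\le(z-y)'(\hat\mu(z)-\hat\mu(y)).$$

By the Cauchy–Schwarz inequality, $\hat\mu$ is 1-Lipschitz.

Different members of $\mathcal M$ have different projections, and two different affine maps agree only inside a hyperplane. So, with probability one, the finitely many points $P_M(y)$, $M\in\mathcal M$, are distinct. For such a $y$, exactly one member $M(y)$ matches. By continuity, each of the other members also fails to match throughout a neighborhood of $y$. Every point is matched by some member, so $\hat\mu=P_{M(y)}$ near $y$.

For small $\delta$, the $n$ difference quotients in (5) are therefore the diagonal entries of the linear part of $P_{M(y)}$. Their sum is $\dim M(y)$. Each quotient is at most 1 in absolute value, so bounded convergence finishes the proof. □

**Proof of Theorem 1**

By Lemma 2, it suffices to find, for every $y$, a matching member of $\mathcal M$ whose dimension is (6). If $\|\hat\beta^0\|_{(k)}\le s$, take $X\mathbb R^p$.

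Otherwise $b=\hat\beta$ has $\|b\|_{(k)}=s$. Let $\eta_j=\operatorname{sgn}(b_j)$, with $\operatorname{sgn}(0)=0$. Choose a set $S$ of $k$ indices with the largest $|b_j|$, and define

$$w'\beta=\sum_{j\in S}\eta_j\beta_j,$$

$$V=\{\beta:\ \beta_j=0\text{ for }j\notin\mathcal A,\ \ \eta_i\beta_i=\eta_j\beta_j\text{ for }i,j\in\mathcal T\},\qquad L=\{\beta\in V:w'\beta=s\}.$$

The ties impose $u-1$ independent conditions, so $\dim V=|\mathcal A|-u+1$. Since $b\in V$ and $w'b=s\neq0$, the space $L$ passes through $b$ and has dimension $|\mathcal A|-u$. As $X$ is injective, $XL\in\mathcal M$ has the same dimension.

Let $\beta\in L$ be close to $b$. Then $|\beta_j|=\eta_j\beta_j$ for all $j$. Also $|\beta_i|\ge|\beta_j|$ for $i\in S$ and $j\notin S$. Indeed, a strict inequality $|b_i|>|b_j|$ persists near $b$, and otherwise $|b_i|=|b_j|=t$, a tie that $V$ preserves. Hence $\|\beta\|_{(k)}=w'\beta=s$. By Lemma 1, $XL$ matches $y$. □

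**Proof of Theorem 2**

We keep the notation above and work on the event $\|\hat\beta^0\|_{(k)}>s$, outside which (2) and (6) coincide. We first show that

$$|\mathcal U|\ge u\quad\text{almost surely on this event}. \tag{8}$$

If $t=0$, then $u=1$ and (8) is clear. Let $t>0$. A member of $\mathcal U$ consists of all $j$ with $|b_j|>t$ together with any $r$ indices from $\mathcal T$, where $r=|S\cap\mathcal T|\ge1$. Thus $|\mathcal U|=\binom ur$, which is at least $u$ when $r<u$.

If $r=u$, then $S=\{j:|b_j|\ge t\}$, so $\|\beta\|_{(k)}=w'\beta$ on a full neighborhood of $b$. By Lemma 1, the $(p-1)$-dimensional space $X\{\beta:w'\beta=s\}\in\mathcal M$ also matches $y$. The uniqueness in Lemma 2 gives $p-1=|\mathcal A|-u$ almost surely, which forces $u=1$. This proves (8).

*Part 1.* If $k=1$, then $t=s>0$ and $r=1$, so $|\mathcal U|=u$. If $k=p$, then $|\mathcal U|=1$, and (8) gives $u=1$ almost surely.

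*Part 2.* By (8) and Theorem 1, it suffices to show that $|\mathcal U|>u$ with positive probability on the event considered. Put $b^*=(s,0,\dots,0)'$ and $h=X'(y-Xb^*)$. The condition

$$h_1>\sum_{j\ge2}|h_j|$$

defines an open set of $y$, which is nonempty because $X'$ is onto. This set has positive probability. Fix $y$ in it.

Since $k\ge2$, every feasible $\beta$ satisfies $|\beta_j|\le s-|\beta_1|$ for $j\ge2$. Therefore

$$h'\beta\le h_1|\beta_1|+(s-|\beta_1|)\sum_{j\ge2}|h_j|\le h_1s=h'b^*.$$

The identity

$$\|y-X\beta\|_2^2=\|y-Xb^*\|_2^2-2h'(\beta-b^*)+\|X(\beta-b^*)\|_2^2$$

now shows that $\hat\beta=b^*$. As $h\ne0$, we have $\hat\beta\neq\hat\beta^0$, so $\hat\beta^0$ is infeasible. At $b^*$ we have $u=1$, whereas $|\mathcal U|=\binom{p-1}{k-1}\ge2$. □

**Proof of Theorem 3**

Again it suffices to find a matching member of $\mathcal M$ of the stated dimension. If some least squares estimate is feasible, take $X\mathbb R^p$.

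Otherwise choose a solution $b$ with the smallest value $d=d(b)$. Then $J(b)=s$ and $d\ge1$. Let $c_1>\dots>c_d>0$ be the nonzero values of the $|b_j|$. Let $v_l$ have entries $\operatorname{sgn}(b_j)$ where $|b_j|=c_l$, and zeros elsewhere, so that $b=\sum_l c_lv_l$. Put

$$V=\operatorname{span}(v_1,\dots,v_d),\qquad Q=\Big\{\sum_l\gamma_lv_l:\gamma_1\ge\dots\ge\gamma_d\ge0\Big\}.$$

Let $S$ consist of $k_g$ indices with the largest $|b_j|$ from each group $g$, and set $w'\beta=\sum_{j\in S}\operatorname{sgn}(b_j)\beta_j$.

Every $\beta\in Q$ satisfies $|\beta_j|=\operatorname{sgn}(b_j)\beta_j$ for all $j$, and $|\beta_i|\ge|\beta_j|$ whenever $|b_i|\ge|b_j|$. Hence $J(\beta)=w'\beta$ on $Q$. The space $L=\{\beta\in V:w'\beta=s\}$ has dimension $d-1$, and $Q$ contains a neighborhood of $b$ in $V$. By Lemma 1, $XL\in\mathcal M$ matches $y$.

It remains to show that $X$ is injective on $L$. If not, $X\beta$ is constant on some line in $L$ through $b$. The part of this line in $Q$ consists of solutions of (4). It is a closed bounded segment, because $Q$ is closed and convex and $J=s$ on that part. At an endpoint, one of the inequalities defining $Q$ is an equality. That endpoint is a solution with fewer than $d$ distinct nonzero magnitudes, a contradiction. Thus $\dim XL=d-1$. □
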